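# Short Epochs and Small Archives: Tight Bounds for the Archive-based (1+1)-EA on Submodular Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The (1+1)-EA with archive of Neumann and Rudolph raises a cost bound from 0 to the budget $B$ and stores the offspring that are not yet feasible. Its known guarantee for monotone submodular functions under a knapsack constraint is a ratio of $0.316$ after $O(nB\log(nB))$ evaluations. We ask how fast the bound may rise and how much of the archive is needed. We show that $O(n\log(1/\varepsilon))$ evaluations and an archive of logarithmic size give a $(1/2-\varepsilon)$-approximation for arbitrary costs and budgets. Both bounds are optimal among all schedules fixed in advance. In particular, the best ratio with $\gamma n$ evaluations is $1/2-e^{-\Theta(\gamma)}$, and the best ratio in polynomial time with $m$ archive cells is $\Theta(\min\{1,m/\log n\})$. Any constant ratio above $1/2$ requires $\Omega(n\min\{n,B\})$ evaluations.

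## 1 Introduction

Coverage, sensor placement and influence problems with priced elements ask for the maximum of a monotone submodular function under a knapsack constraint. Greedy methods achieve the optimal ratio $1-1/e$ for unit costs [10] and, with partial enumeration, for general costs [14]. This ratio is now attainable with $O(n^2)$ evaluations [6]. It is attainable up to $\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}n\log n$ evaluations [3], and also with comparisons alone [17]. For linearly many evaluations, the best published result we know of is the deterministic $(1/2-\varepsilon)$-approximation of Li et al. [7], which uses $O(n\varepsilon^{-1}\log(1/\varepsilon))$ of them.

The plain (1+1)-EA can get stuck on such problems [5], so most evolutionary algorithms for them keep a population. Pareto optimization was first shown to achieve $\frac12(1-1/e)\approx0.316$ [13]. Liu and Qian [8] raised this to $1/2$ and gave a variant achieving $0.6174$. Zhu, Basu and Pavan [16] obtain $1/2$ with constant probability in a number of iterations proportional to $n$ times the size of a largest feasible set. None of these runtime bounds is linear. For unit costs, Crawford [1] did obtain a linear-time evolutionary algorithm, matching stochastic greedy [9].

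Building on sliding window selection [12], Neumann and Rudolph [11] proposed a single-objective (1+1)-EA with archive that raises its cost bound by one after each epoch. Their analysis needs epochs of length $en\ln(nB)$, so that one specified bit is likely to be flipped in every epoch. Their experiments, however, use epochs as short as 46 steps for $n=21363$. They also show that their algorithm without archive fails on knapsack instances. This leaves open how long the epochs and how large the archive have to be.

We answer both questions for submodular objectives and linear costs. If all elements are cheap, the unchanged algorithm approaches $1-1/e$ with epochs of length $\lceil O(n/B)\rceil$ (Theorem 1). For arbitrary costs, a longer first epoch gives $1/2-\varepsilon$ with $O(n\log(1/\varepsilon))$ evaluations and a logarithmic archive (Theorem 2). This removes the dependence on the budget or the solution size from the bounds in [11, 12, 16]. Using randomization, it also saves a factor $1/\varepsilon$ over [7], although the algorithm only compares function values. No other schedule fixed in advance needs asymptotically fewer evaluations (Theorem 3) or a smaller archive (Theorem 4).

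Three earlier ideas enter the proofs. From [1, 9] we take the idea of waiting for any element of an optimal solution instead of a specified one. From [4, 15] we take the treatment of the most expensive optimal element. The spacing of our archive cells resembles that of exponential histograms [2].

Section 2 fixes notation. Section 3 describes the algorithm and proves the guarantees, and Section 4 contains the lower bounds. Section 5 concludes.

## 2 Preliminaries

Let $U$ be a set of $n\ge4$ elements and let $f:2^U\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Each $v\in U$ has a real cost $c(v)>0$, and $c(X)=\sum_{v\in X}c(v)$. We maximize $f(X)$ subject to $c(X)\le B$ and denote an optimal solution by $O$.

We identify sets with bit strings and write $X+v=X\cup\{v\}$, $f(S\mid X)=f(X\cup S)-f(X)$ and $a_+=\max\{a,0\}$. It is standard [10] that $f(S\mid X)$ is nonincreasing in $X$ and that

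$$f(S\mid X)\le\sum_{v\in S}f(v\mid X),\tag{1}$$

$$f(X\cup S)+f(X\cup S')\ge f(X)+f(X\cup S\cup S').\tag{2}$$

Mutation flips each bit independently with probability $1/n$. It flips a given bit and no other with probability
$$p=\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{en}.$$

**Definition 1.** A *schedule* of length $T$ consists of bounds $0\le b_0\le\dots\le b_T=B$ and a finite family of *cells*. A cell is an interval $[a,r)$ of steps with $0\le a<r\le T$. It is *open* during these steps and holds at most one solution. The *width* of the schedule is the largest number of cells open in one step.

A schedule may depend on $n$ and $B$ and may be drawn at random before the run. Its *ratio* is the worst case over instances of the expected output value divided by $f(O)$.

## 3 (1+1)-EA with Short Epochs

### 3.1 Algorithm

**Algorithm 1:** (1+1)-EA with archive, input: $f$, $c$ and a schedule

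```
1  x := ∅
2  for each step t:
3      y := mutation(x)
4      if c(y) ≤ b_{t+1}:
5          if f(y) ≥ f(x): x := y
6      else if some open cell [a,r) has c(y) ≤ b_r:
7          take such a cell with least r, and
           store y in it unless its content is better
8      for each cell [a,t+1) with content z:
9          if f(z) ≥ f(x): x := z
10 return x
```

Each step uses at most one evaluation. Let $x_t$ be the value of $x$ before step $t$. Then $c(x_t)\le b_t$, and $f(x_t)$ is nondecreasing in $t$.

The *full archive* has, for every $r$, a cell that is open from the first step and ends at $r$. With it, $x_t$ is a best solution of cost at most $b_t$ generated so far.

**Definition 2.** The *linear schedule* with parameter $N$ has steps $0,\dots,N-1$ and bounds $b_t=Bt/N$. A *warm-up* consists of $N$ preceding steps, numbered $-N,\dots,-1$, with $b_t=0$. We put $\tau=pN$.

For integer costs, the algorithm of [11] is, up to tie-breaking, the linear schedule with $N=t_{\max}=B\,t_{\rm epoch}$, full archive and no warm-up. None of our arguments depends on tie-breaking.

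**Definition 3.** For an integer $k\ge1$, the *$k$-thin archive* has one cell that is open in all steps. In addition, for each *level* $j=0,\dots,\lfloor\log_2N\rfloor$ and each multiple $r$ of $2^j$ with $0<r<N$, it has a cell that is open in the steps $t<r$ with $r-t_+\le(2k+1)2^j$.

At most $2k+1$ cells per level are open at once, so the width is $O(k\log N)$. We put $\eta=1/k$ for the $k$-thin archive. For the full archive, $\eta\ge0$ may be chosen freely.

In the proofs of this section we scale so that $B=1$ and $f(O)=1$. Lemmas 1–3 hold conditionally on any outcome of the warm-up.

**Lemma 1.** *Let $0\le t<N$ and $c(v)\le1-t/N$. There is a time $r=r(t,v)\in(t,N]$ with*
$$\frac{r-t}{N}\le(1+\eta)c(v)+\frac1N$$
*such that $f(x_r)\ge f(x_t+v)$ whenever step $t$ flips only $v$.*

*Proof.* Let $\ell=\lceil Nc(v)\rceil$. Then $t+\ell\le N$ and $c(x_t+v)\le b_{t+\ell}$. For the full archive take $r=t+\ell$.

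For the thin archive, let $j\ge0$ be least with $\ell<2k2^j$, and call $j$ the level of $v$. Either $j=0$ or $\ell\ge k2^j$, so $2^j-1\le\eta(\ell-1)$. Let $r$ be the least multiple of $2^j$ that is at least $t+\ell$, or $N$ if that is smaller. Then $r-t\le\ell+2^j-1\le(2k+1)2^j$, so a cell ending at $r$ is open in step $t$. Moreover,
$$r-t-1\le(1+\eta)(\ell-1)\le(1+\eta)Nc(v).$$

If $v\in x_t$, the claim on values is trivial. Otherwise the offspring $x_t+v$ is either accepted at once or offered to a cell that ends no later than $r$. The content of a cell only improves, which proves the claim. ∎

### 3.2 Small Elements

With short epochs, the element of largest gain per cost is rarely flipped at the right time. We therefore follow any sufficiently good flip and ignore all further steps until its offspring has left the archive.

**Lemma 2.** *If all elements of $S$ cost at most $\kappa\le1$, then*
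$$\mathsf E\big[(f(S)-f(x_N))_+\big]\le f(S)\exp\Big(-\frac{1-\kappa}{(1+\eta)c(S)+1/\tau}\Big).$$

*Proof.* Put $G_t=(f(S)-f(x_t))_+$, $\beta=1/((1+\eta)c(S)+1/\tau)$ and $y_v=\beta(1+\eta)c(v)$. We define stopping times $0=t_0<t_1<\cdots$ and continue as long as $t_i<(1-\kappa)N$.

If $G_{t_i}>0$, let $a_v=\min\{1,f(v\mid x_{t_i})/G_{t_i}\}$ for $v\in S$. By (1), $\sum_{v\in S}a_v\ge1$. If step $t_i$ flips only an element $v\in S$ with $a_v>y_v$, put $t_{i+1}=r(t_i,v)$. In all other cases put $t_{i+1}=t_i+1$.

Let $Z_i=G_{t_i}e^{\beta t_i/N}$. In the first case, Lemma 1 gives
$$Z_{i+1}\le Z_ie^{\beta/N}(1-a_v)e^{y_v}\le Z_ie^{\beta/N}(1-a_v+y_v).$$
The inequality $(1-a)e^y\le1-a+y$ used here holds for $y=0$ and $y=a$, and by convexity in between. In the other cases, $Z_{i+1}\le Z_ie^{\beta/N}$. Since
$$\sum_{v\in S}(a_v-y_v)_+\ge1-\beta(1+\eta)c(S)=\beta/\tau,$$
the conditional expectation of $Z_{i+1}$ is at most $Z_ie^{\beta/N}(1-p\beta/\tau)\le Z_i$.

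Thus $(Z_i)$ is a supermartingale with $Z_0=f(S)$. It stops at a time in $[(1-\kappa)N,N]$, and $G_t$ is nonincreasing. Hence $\mathsf E[G_N]\,e^{\beta(1-\kappa)}\le f(S)$. ∎

From now on, $o$ is a most expensive element of $O$, $Q=O\setminus\{o\}$, and $d=1-c(o)$. Note that $c(Q)\le d$ and $f(o)+f(Q)\ge1$.

**Theorem 1.** *Consider the linear schedule with full or thin archive.*

*a) If every element of $O$ costs at most $\kappa B$, then*
$$\mathsf E f(x_N)\ge\Big(1-\exp\Big(-\frac{1-\kappa}{1+\eta+1/\tau}\Big)\Big)f(O).$$

*b) With a warm-up and arbitrary costs, $\mathsf Ef(x_N)\ge f(O)/(1/\alpha_1+1/\alpha_2)$, where*
$$\alpha_1=1-e^{-\tau}\quad\text{and}\quad\alpha_2=1-e^{-1/(1+\eta+2/\tau)}.$$

*Proof.* Part a) is Lemma 2 with $S=O$.

During the warm-up the parent is $\emptyset$, and a cell ending at $N$ is open. For every $v$ with $c(v)\le1$, it follows that
$$\text{with probability at least }1-e^{-\tau}\text{, the warm-up ensures }f(x_N)\ge f(v).\tag{3}$$
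Thus $\mathsf Ef(x_N)\ge\alpha_1f(o)$.

Now apply Lemma 2 to $Q$ with $\kappa=\min\{d,1-d\}$. Since $1-\kappa\ge\max\{d,1/2\}$, we get $\mathsf Ef(x_N)\ge\alpha_2f(Q)$. Part b) follows from $f(o)+f(Q)\ge1$. ∎

Part a) with $\eta=0$ applies to the unchanged algorithm of [11]. For example, $\kappa\le0.01$ and $t_{\max}\ge50n$ give a ratio above $0.6$. Part b) with $\eta=0$ and $N=11n$ gives $0.325$. Hence $22n$ evaluations already exceed the ratio $\frac12(1-1/e)$ in expectation, whatever the budget.

### 3.3 General Knapsack Constraint

The known arguments for the ratio $1/2$ [4, 15] leave no room for a loss proportional to the budget. Our algorithm has two such losses: the bound rises while it waits for good flips, and the thin archive delays offspring. We show that the ratio $1/2$ survives when these losses are small constants.

We first reduce the task to a deterministic condition. Fix a target $\rho$, numbers $\lambda,h,\kappa>0$, and a nondecreasing function $s:[0,h]\to\mathbb R_{>0}$. Define
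$$D(\varphi)=\int_0^\varphi s\quad\text{for }\varphi<h,\qquad D(\varphi)=\int_0^hs+(1+\eta)\kappa\quad\text{for }\varphi\ge h.$$
Here $D(\varphi)$ is the budget allowed for reaching the value $\varphi$, and $\lambda$ is the budget allowed for waiting. An element $v$ *fits* a set $X$ if $c(v)\le1-D(f(X))-\lambda$.

**Lemma 3.** *Let $0<\eta\le1/3$. Suppose that every $X$ with $f(X)<\rho$ and $c(X)\le D(f(X))+\lambda$ satisfies one of the following conditions.*

*(i) Some element $v$ that fits $X$ has $f(X+v)\ge\rho$.*

*(ii) $f(X)<h$, and there is a set $S$ of elements that fit $X$ and cost at most $\kappa$ each, such that*
$$f(S\mid X)\ge h/20\quad\text{and}\quad s(f(X))\,f(S\mid X)\ge(1+3\eta)c(S).$$

*Then $\mathsf P\{f(x_N)<\rho\}\le60/(\eta\lambda\tau)$.*

*Proof.* In (ii), call $v\in S$ *useful* if $s(f(X))f(v\mid X)\ge(1+\eta)c(v)$. The gains of the other elements of $S$ sum to at most
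$$\frac{1+\eta}{1+3\eta}f(S\mid X)\le(1-\eta)f(S\mid X).$$
By (1), the gains of the useful elements therefore sum to at least $\eta h/20$. Each useful $v$ satisfies
$$D(f(X+v))\ge D(f(X))+(1+\eta)c(v).\tag{4}$$
This follows from the monotonicity of $s$ if $f(X+v)<h$, and from the jump of $D$ at $h$ otherwise.

We play rounds $i=0,\dots,\lfloor\lambda N\rfloor$ at steps $0=t_0<t_1<\cdots$, maintaining
$$t_i/N\le D(f(x_{t_i}))+i/N.\tag{5}$$
Let $X=x_{t_i}$. If $f(X)\ge\rho$, we stop before round $i$. Otherwise $c(X)\le t_i/N\le D(f(X))+\lambda$, so (i) or (ii) holds. Every fitting element has cost at most $1-t_i/N$. In particular $t_i<N$, and Lemma 1 applies to these elements. The round is played as follows.

- If (i) holds, fix such a $v$. If step $t_i$ flips only $v$, collect the reward 1 and stop. Then $f(x_N)\ge\rho$.
- If (i) fails, fix $S$ as in (ii). If step $t_i$ flips only a useful $v$, collect the reward $\min\{1,f(v\mid X)/h\}$ and put $t_{i+1}=r(t_i,v)$.
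- After any other mutation, collect nothing and put $t_{i+1}=t_i+1$.

Lemma 1 and (4) show that (5) is maintained.

Each round played has conditional expected reward at least $p\eta/20$. On the other hand, the total reward is at most 3. Indeed, the last reward of the second kind is collected at a value below $h$, and this value includes the gains of all earlier rewarded rounds. So the rewards of the second kind sum to at most 2.

The expected number of rounds played is thus at most $60/(p\eta)$. If $f(x_N)<\rho$, more than $\lambda N$ rounds are played. Markov's inequality completes the proof. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is an $N=O(n\log(1/\varepsilon))$, independent of $f$, $c$ and $B$, such that the linear schedule with warm-up and $10^4$-thin archive satisfies*
$$\mathsf Ef(x_N)\ge(1/2-\varepsilon)f(O)\quad\text{and}\quad\mathsf P\{f(x_N)\ge(1/2-\varepsilon)f(O)\}\ge0.99.$$
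*It has length $2N$ and width $O(\log N)$. The same guarantees hold with the full archive.*

*Proof.* Let $\eta=10^{-4}$ and $C=6\cdot10^{12}$, and choose $N$ with $\tau\ge4C\ln(100/\varepsilon)$. If $f(o)\ge1/2$, both claims follow from (3). We may therefore assume $f(Q)>1/2$.

Suppose first that $d\tau<C$. Then $d\le1/2$ and $(1+\eta)d+1/\tau\le2C/\tau$. Lemma 2 with $\kappa=d$ gives
$$\mathsf E\big[(f(Q)-f(x_N))_+\big]\le e^{-\tau/(4C)}\le\varepsilon/100.$$
Both claims follow, the second by Markov's inequality.

Now let $d\tau\ge C$. We apply Lemma 3 with $\lambda=d/1000$, so that its failure probability is at most $\eta$. Put $\theta=1+6\eta$, which satisfies $\theta(1-2\eta)\ge1+3\eta$.

The following observation is used repeatedly. If $D(f(X))+\lambda\le d$, then all elements of $O$ fit $X$. If in addition $\rho=1/2+\eta$ and (i) fails, then $f(Q\mid X)\ge f(Q\mid X+o)\ge1-f(X+o)$ gives
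$$f(Q\mid X)>1/2-\eta\quad\text{and}\quad2\theta d\,f(Q\mid X)\ge(1+3\eta)c(Q).\tag{6}$$
Let $q$ be a most expensive element of $Q$.

**Case 1: $d\ge0.54$.** Take $\rho=h=1/2+\eta$, $\kappa=1$ and $s(\varphi)=\theta\min\{2d,1/(1-\varphi)\}$. For $d\ge0.54$ we have $2d-1-\ln(2d)\ge0.003$. Therefore
$$\int_0^hs=\theta\big(\ln(2d)+1-d+2d\eta\big)\le\theta(d-0.0028)\le d-\lambda.$$
Suppose that (i) fails for $X$. If $s(f(X))=2\theta d$, then (6) gives (ii) with $S=Q$. Otherwise (ii) holds with $S=O$, because $f(O\mid X)\ge1-f(X)$ and $c(O)\le1$.

**Case 2: $d<0.54$ and $c(q)<0.7d$.** Take $\rho=1/2+\eta$. We distinguish whether there is a set $Y\subseteq U$ with
$$c(Y)\le0.8d,\qquad f(Y)\ge0.04,\qquad f(Y+o)<\rho.\tag{7}$$

Suppose there is none. Take $h=0.04$, $\kappa=0.7d$ and $s\equiv2\theta d$. Then $D+\lambda\le0.8d$ everywhere. If $f(X)\ge h$, then (i) holds with $v=o$, since $X$ does not satisfy (7). If $f(X)<h$ and (i) fails, then (6) gives (ii) with $S=Q$.

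Suppose instead that $Y$ satisfies (7). By (2),
$$f(Y\cup Q)\ge f(Y)+1-f(Y+o)>0.54-\eta.$$
The set $Y\cup Q$ provides further progress once $o$ no longer fits. Take $h=\rho$, $\kappa=1$ and $\varphi_1=0.999/(2\theta)$, and let
$$s(\varphi)=2\theta d\ \text{ for }\varphi\le\varphi_1,\qquad s(\varphi)=46d\ \text{ for }\varphi>\varphi_1.$$
We have $D(\varphi_1)+\lambda=d$. By (6), every $X$ in Lemma 3 with $f(X)\le\varphi_1$ satisfies (i) or (ii).

Now let $\varphi_1<f(X)<\rho$. Since $\rho-\varphi_1<0.001$, we have $D(f(X))+\lambda\le1.046d$. The elements of $S=Y\cup Q$ cost at most $0.8d$ each, and they fit because $1.846d<1$. Finally, $f(S\mid X)\ge0.04-2\eta=0.0398\ge h/20$ and
$$46d\cdot0.0398\ge(1+3\eta)\cdot1.8d\ge(1+3\eta)c(S).$$
Thus (ii) holds.

In Cases 1 and 2, Lemma 3 yields $f(x_N)\ge1/2+\eta$ with probability at least $1-\eta$. As $(1-\eta)(1/2+\eta)\ge1/2$, both claims follow.

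**Case 3: $d<0.54$ and $c(q)\ge0.7d$.** Let $R=Q\setminus\{q\}$ and $w=f(R)$, so that $c(R)\le0.3d$. One of $o$ and $q$ has value at least $(1-w)/2$. We condition on the event that the warm-up generates this singleton, which has probability at least $1-e^{-\tau}$. Then $f(x_N)\ge(1-w)/2$, which settles the case $w=0$.

For $w>0$ take
$$\rho=1/2+\eta w,\qquad h=(1+2\eta)w,\qquad\kappa=0.3d,\qquad s\equiv0.6\,\theta d/w.$$
Then $D+\lambda\le0.91d$, so all elements of $O$ fit. If (i) fails for $X$, then (2) gives $f(X+o+q)<2\rho-f(X)$. Hence
$$w\ge f(R\mid X)\ge1-f(X+o+q)>f(X)-2\eta w.$$
In particular, $f(X)<h$. Adding the inequality $f(R\mid X)\ge w-f(X)$ shows that $f(R\mid X)\ge(1/2-\eta)w\ge h/20$. Consequently,
$$s\cdot f(R\mid X)\ge0.3d\,\theta(1-2\eta)\ge(1+3\eta)c(R),$$
and (ii) holds with $S=R$.

By Lemma 3, $f(x_N)\ge1/2+\eta w$ with conditional probability at least $1-\eta$. The conditional expectation is at least
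$$(1-\eta)(1/2+\eta w)+\eta(1-w)/2\ge1/2.$$
Since $e^{-\tau}\le\varepsilon/100$, both claims follow. ∎

The algorithm of [11] serves all budgets up to $B$ at once. This can be retained at the cost of a logarithmic factor.

**Corollary 1.** *Let $B\ge2$. With $O(n\log B\log(1/\varepsilon))$ evaluations one obtains, for every budget $B'\in[1,B]$, a solution of cost at most $B'$ whose expected value is at least $1/2-\varepsilon$ times the optimum for $B'$.*

*Proof.* Double $N$ in Theorem 2 and run the algorithm with full archive for the budgets $1,2,4,\dots,2^{\lceil\log_2B\rceil}$. For $B'$, return the best generated solution of cost at most $B'$.

Consider the run with budget $\bar B\in[B',2B')$. Its steps $t<N'=NB'/\bar B$ form a linear schedule for $B'$ with parameter $N'>N/2$ and a longer warm-up. For the full archive, the proofs above also apply to nonintegral $N'$, with final time $\lceil N'\rceil$ and final bound $B'$. ∎

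## 4 (1+1)-EA with Arbitrary Schedules

Both lower bounds use linear objective functions and integer costs. Each proof averages over a family of instances that does not depend on the schedule. The bounds therefore hold for random schedules as well.

### 4.1 Number of Evaluations

**Theorem 3.** *Let $B\ge2$ be an integer. Every schedule of length $T$, of any width, has ratio at most*
$$\frac12-\frac12e^{-3T/n}+\frac{T}{n(B-1)}+\frac{T}{n^2}+\frac7n.$$

*Proof.* Choose $i$ uniformly from $\{1,\dots,B-1\}$. Two elements $u,u'$ have value 1 and costs $i$ and $B-i$. The other $n-2$ elements have cost 1 and value $1/n^2$. The optimum is $\{u,u'\}$, with value 2, and no other feasible set contains both $u$ and $u'$.

A step generates $\{u,u'\}$ with probability at most $1/n$ if its parent is $\{u\}$ or $\{u'\}$. For any other nonoptimal parent, this probability is at most $1/n^2$.

Let $T_i$ be the number of steps with $\lfloor b_{t+1}\rfloor=i$. Every other step with parent $\{u\}$ has $b_{t+1}\ge i+1$. With probability at least $(n-2)p>1/6$, such a step adds an element of value $1/n^2$, after which $\{u\}$ is never the parent again. So $\{u\}$ is the parent in at most $T_i+6$ steps in expectation. The corresponding bound for $\{u'\}$ is $T_{B-i}+6$.

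Averaging over $i$, the optimum is generated with probability at most
$$\frac{2T}{n(B-1)}+\frac{12}{n}+\frac{T}{n^2}.$$
The probability that $u$ or $u'$ is ever flipped is $1-(1-1/n)^{2T}\le1-e^{-3T/n}$. The expected output value is at most the sum of these two probabilities plus $1/n$. Dividing by 2 proves the theorem. ∎

As $n$ and $B$ grow, the ratio $1/2-\varepsilon$ thus requires $(1/3-o(1))\,n\ln(1/(2\varepsilon))$ evaluations. Together with Theorem 2, the best ratio of a schedule of length $\gamma n$ is $1/2-e^{-\Theta(\gamma)}$ for large constants $\gamma$.

A constant ratio above $1/2$ requires $\Omega(n\min\{n,B\})$ evaluations. For $B\le n$, this means an average epoch length of $\Omega(n)$, within a logarithmic factor of the length prescribed in [11].

### 4.2 Size of the Archive

An element of cost $a$ can enter the solution in two ways. Either the bound is about $a$ ahead of the current cost, or a cell stays open while the bound rises by about $a$. We show that a schedule of width $m$ can provide enough such opportunities for only $O(m+1)$ orders of magnitude of $a$.

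**Theorem 4.** *Fix $\gamma\ge1$. For all large $n$ there is an integer budget $B\le n^{1/3}$ for which every schedule of length at most $n^\gamma$ and width at most $m$ has ratio $O((m+1)/\log n)$. The implied constant depends only on $\gamma$.*

*Proof.* Let $\nu=\lceil2\gamma\rceil+1$, $K=4\nu$, $L=\lfloor\frac13\log_Kn\rfloor$ and $B=K^L$. For $j=0,\dots,L$, *class* $j$ consists of $2B$ elements of cost $K^j$. For large $n$, the classes contain at most $\sqrt n$ elements in total. All remaining elements have cost $B+1$ and value 0, so offspring containing them are discarded.

In instance $i\in\{0,\dots,L\}$, each element of class $j$ has value
$$w_j=2^{-|j-i|}K^j.$$
The optimal value is $B$ in every instance. Since the costs are integers, we may round all bounds $b_t$ down to integers.

The probability that some step flips more than $\nu$ class elements is at most $n^\gamma n^{-(\nu+1)/2}\le1/n$. We replace such steps by steps that flip nothing. This changes the expected output value by at most $B/n$.

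*Moves.* Consider an offspring consisting of class elements. If it has as many elements of each class as its parent, it has the same cost and value. Otherwise let $j$ be the highest class in which the numbers differ. From one class to the next, costs grow by the factor $4\nu$ and values by a factor of at least $2\nu$.

If the number in class $j$ decreases, then both cost and value decrease, and the offspring is rejected. If it increases, we call the step a *$j$-move*. A $j$-move raises the cost by at least $K^j/2$ and the value by at most $\nu w_j$.

*Unused budget.* Let $\sigma_t=b_{t+1}-c(x_t)$, and let $\sigma_t'$ be the value of $b_{t+1}-c(x)$ just before line 8 in step $t$. By the preceding paragraph, $0\le\sigma'_t\le\sigma_t$.

If $\sigma_t\ge1$, choose $j\le L$ with $K^j\le\sigma_t<K^{j+1}$. At least $B$ elements of class $j$ lie outside $x_t$. With probability at least $Bp$, the step flips exactly one of them and nothing else, and then $\sigma'_t\le(1-1/K)\sigma_t$. Hence $\mathsf E[\sigma_t'^2]\le(1-Bp/K)\mathsf E[\sigma_t^2]$. In terms of the $L^2$-norm,
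$$\|\sigma'_t\|\le(1-\delta)\|\sigma_t\|,\qquad\text{where }\delta=Bp/(2K).$$

Call $b_r-b_a$ the *span* of the cell $[a,r)$. At most $m$ cells are open in each step, so all spans sum to at most $mB$. The content of a cell $[a,r)$ costs more than $b_a$. Adopting it therefore leaves at most the span of that cell unused.

Put $\Lambda_0=b_1$. For $t\ge1$, let $\Lambda_t$ be $b_{t+1}-b_t$ plus the spans of the cells ending at $t$. Then
$$\sigma_{t+1}\le\sigma'_t+\Lambda_{t+1}\quad\text{and}\quad\sum_t\Lambda_t\le(m+1)B.$$
Define $\xi_0=\Lambda_0$ and $\xi_{t+1}=(1-\delta)\xi_t+\Lambda_{t+1}$. By the triangle inequality and a geometric series,
$$\|\sigma_t\|\le\xi_t\quad\text{and}\quad\sum_t\xi_t\le(m+1)B/\delta.\tag{8}$$
The numbers $\xi_t$ do not depend on the instance $i$.

*Ancestors of the output.* The output descends from $\emptyset$ through a chain of offspring. Consider a $j$-move in this chain, made in step $t$. If $\sigma_t<K^j/4$, its offspring costs more than $b_{t+1}+K^j/4$. It must then have passed through a cell of span at least $K^j/4$. Each cell contributes at most one member of the chain.

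Independently of $\sigma_t$, step $t$ flips a bit of class $j$ with probability at most $2B/n$. By Markov's inequality for $\sigma_t^2$, the expected number of $j$-moves in the chain is therefore at most
$$M_j=\frac{2B}{n}\sum_t\min\Big\{1,\frac{16\xi_t^2}{K^{2j}}\Big\}+\#\{\text{cells of span at least }K^j/4\}.$$
Again, $M_j$ does not depend on $i$.

For any $\xi\ge0$, summing geometric series gives
$$\sum_{j:\,K^j\le4\xi}K^j\le8\xi\quad\text{and}\quad\sum_jK^j\min\{1,16\xi^2/K^{2j}\}\le16\xi.$$
With (8) and $np\ge1/e$, we obtain
$$\sum_jK^jM_j\le\frac{32B}{n}\cdot\frac{(m+1)B}{\delta}+8mB\le(64eK+8)(m+1)B.$$

The expected output value on instance $i$ is at most $\nu\sum_j2^{-|j-i|}K^jM_j+B/n$. Since $\sum_i2^{-|j-i|}\le3$, its average over the $L+1$ instances is at most
$$\Big(\frac{3\nu(64eK+8)(m+1)}{L+1}+\frac1n\Big)B.$$
As $L=\Theta(\log n)$, the theorem follows. ∎

In particular, no choice of rising bounds gives a constant ratio without an archive, and the logarithmic width in Theorem 2 is necessary. The bound is also tight for smaller archives.

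**Corollary 2.** *Fix $\gamma>1$. For $m\ge4$, the best ratio that random schedules of width at most $m$ and length at most $n^\gamma$ can guarantee for every budget is $\Theta(\min\{1,m/\log n\})$.*

*Proof.* The upper bound on the ratio is Theorem 4.

For the lower bound, take the linear schedule with warm-up, $N=3n$ and the 1-thin archive, which has $J=\lfloor\log_2N\rfloor+1$ levels. Keep the cell ending at $N$ and the cells of $J'=\min\{J,\lfloor(m-1)/3\rfloor\}$ levels chosen uniformly at random. The width is at most $m$.

Lemma 1 remains valid, with $\eta=1$, for the elements whose level is kept. Let $S$ be the set of these elements in $O$. Each element of $O$ lies in $S$ with probability $J'/J$, so $\mathsf Ef(S)\ge(J'/J)f(O)$ by submodularity. The proof of Theorem 1b) uses only that $O$ is feasible. Applied to $S$, it gives a conditional expected output value of $\Omega(f(S))$. ∎

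## 5 Conclusions

Under a knapsack constraint, the (1+1)-EA with archive needs neither long epochs nor a large archive. A warm-up followed by a linear increase of the bound gives the ratio $1/2-\varepsilon$ with $O(n\log(1/\varepsilon))$ evaluations and logarithmically many stored solutions. No schedule fixed in advance improves either order of growth.

The constants in Theorem 2 are very large and have not been optimized. For realistic run lengths, the explicit bounds of Theorem 1 are the relevant ones. We have not evaluated the warm-up or the thin archive experimentally. The lower bounds concern Algorithm 1 and do not cover bounds or cells that adapt to observed function values.
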